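# Importance Tempering with Few Features: Sharp Dimension Thresholds for the Minority Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance tempering multiplies the logits of a classifier by class-dependent temperatures. Lu, Ji, Izzo and Ying argued that, in the layer-peeled model with $K/2$ majority and $K/2$ minority classes, square-root temperatures on the classifier turn the minority features into a regular simplex as the imbalance grows. Later work solved this model exactly when the feature dimension satisfies $d\ge K-1$, where the problem has a tight convex relaxation. In this paper, we treat every $d\ge2$. We prove that the minority simplex appears if and only if $d\ge\lfloor 3K/4\rfloor$, for every even $K\ge4$ and without assuming that the solutions converge. For temperatures $n_k^\gamma$, the same threshold holds for all $1/6<\gamma\le1/2$, and it drops to $K/2$ for $\gamma>1/2$. For $K\ge6$, we also show that the minority margin vanishes in every dimension when $\gamma<1/6$, and that the square root is the only power law that protects both groups in all dimensions.

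## 1 Introduction

Reweighting the loss has little effect on a network that is trained long after it fits the data [1]. Importance tempering [2] rescales the logits instead, which changes the margins required of the different classes. Its effect on the last layer is described by Theorem 3 of Lu, Ji, Izzo and Ying [2]. That theorem concerns $K/2$ majority and $K/2$ minority classes whose size ratio tends to infinity, and it has three parts. Without tempering, the minority classifiers merge. With square-root temperatures on the features, all classes form a simplex equiangular tight frame (ETF). With square-root temperatures on the classifier, the minority features form a simplex ETF of their own, with pairwise cosine $-1/(K/2-1)$.

The first and third parts assume that the solutions have a limit, and the theorem does not specify the feature dimension $d$. Behnia et al. [3] subsequently found the solutions in closed form for $d\ge K-1$. In that range the classes never compete for dimensions. Yet imbalanced tasks such as face recognition and language modeling often have more classes than features, and then the rank constraint on the logits is active.

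We determine exactly how many features the minority simplex needs. The answer depends on the temperature, as Table 1 shows.

| Temperature $n_k^\gamma$ on the classifier | Minority features and classifiers tend to a common simplex ETF |
|---|---|
| $0\le\gamma<1/6$ | for no $d$; the minority margin tends to zero |
| $1/6<\gamma\le1/2$ | if and only if $d\ge\lfloor3K/4\rfloor$ |
| $\gamma>1/2$ | if and only if $d\ge K/2$ |

*Table 1: Our results for $K/2$ majority and $K/2$ minority classes, $K\ge6$. The closed forms of [3] cover $d\ge K-1$.*

### 1.1 Related Works

**Neural Collapse under Imbalance.** Neural collapse was discovered in [4], and minority collapse in [5]. The max-margin layer-peeled model was solved for balanced classes in [6] and for step imbalance in [7]. Regularized versions are studied in [8]. Multiplicative temperatures appear in [9, 10, 2]. The closest work to ours is [3], which solves both tempered problems under step imbalance when $d\ge K-1$. In that range, the asymptotic geometry, including the critical exponent $1/6$, follows from their formulas. Our contribution concerns $d<K-1$.

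**Many Classes in Few Dimensions.** For balanced classes and unit-norm vectors, [11] relates the optimal classifiers to softmax codes, and [12] characterizes these codes when $d+2\le K\le2d$ using Rankin's orthoplex bound [13]. Balla [14] uses rank and trace inequalities to quantify Rankin's bound for slightly more than $2d$ unit vectors. Our Theorem 2 is in the same spirit. It treats two different families of vectors with free norms, one of which is confined to a half-space.

**Implicit Bias.** After the data are separated, limit directions of gradient flow on a homogeneous model are KKT points of a max-margin problem [15, 6]. For balanced classes, convergence to the global optimum is proved in [16] under a structured initialization. Like [2, Theorem 3] and [3], we study global optima.

### 1.2 Our Contributions

- We find the exact dimension threshold for the minority simplex, for every exponent $\gamma>1/6$ and every step imbalance in which at least half of the classes are minorities.
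- We prove minority collapse in every dimension when the tempering is too weak. We also characterize the square root as the only exponent that keeps the margins within both groups bounded away from zero in all dimensions.
- We prove a quantitative orthoplex bound in a half-space. It replaces convex duality in the proof that the threshold is sharp.

## 2 Importance Tempering in the Layer-Peeled Model

### 2.1 Problem setup

The $K$ classes consist of a set $A$ of $M$ majority classes with $n_A$ examples each, and a set $B$ of $m$ minority classes with $n_B$ examples each. The imbalance ratio is $R=n_A/n_B$. Class $k$ has a classifier $\boldsymbol w_k\in\mathbb R^d$, free features $\boldsymbol h_{k,i}\in\mathbb R^d$ with mean $\bar{\boldsymbol h}_k$, and a temperature $\lambda_k=n_k^\gamma$, where $\gamma\ge0$.

Following [2], we minimize $\frac12\|\boldsymbol W\|_F^2+\frac12\|\boldsymbol H\|_F^2$ subject to one of two families of constraints, imposed for all $j\ne k$ and $i\in[n_k]$:

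$$
\lambda_k\langle \boldsymbol w_k-\boldsymbol w_j,\boldsymbol h_{k,i}\rangle\ge1, \tag{IT(H)}
$$

$$
\langle \lambda_k\boldsymbol w_k-\lambda_j\boldsymbol w_j,\boldsymbol h_{k,i}\rangle\ge1. \tag{IT(W)}
$$

Both reduce to the untempered problem at $\gamma=0$. For $d\ge2$ a suitably scaled regular polygon is feasible, so global minimizers exist.

### 2.2 Measuring the geometry of a group

For $G\in\{A,B\}$, let $\boldsymbol W_G$ and $\bar{\boldsymbol H}_G$ have rows $\boldsymbol w_k$ and $\bar{\boldsymbol h}_k$, $k\in G$. The *normalized margin within $G$* is

$$
\mu_G=(|G|-1)\,\frac{\min_{j\ne k\in G}\langle \boldsymbol w_k-\boldsymbol w_j,\bar{\boldsymbol h}_k\rangle}{\|\boldsymbol W_G\|_F\,\|\bar{\boldsymbol H}_G\|_F}.
$$

A family of $g$ vectors is a *simplex ETF* if its Gram matrix is a positive multiple of $I-J/g$, where $J$ is the all-ones matrix. The next lemma is the standard Cauchy–Schwarz bound for neural collapse [6].

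**Lemma 1.** We have $\mu_G\le1$. Equality holds exactly when $\bar{\boldsymbol H}_G$ is a simplex ETF and $\boldsymbol W_G$ is a positive multiple of it.

We say that the minority means *tend to a simplex ETF* if

$$
\bar{\boldsymbol H}_B\bar{\boldsymbol H}_B^\top/\|\bar{\boldsymbol H}_B\|_F^2\to (I-J/m)/(m-1).
$$

Equivalently, their norm ratios tend to $1$ and their pairwise cosines tend to $-1/(m-1)$. By compactness, $\mu_B\to1$ implies this property, and it also implies that the minority classifiers align with the means.

## 3 Importance Tempering for Label Shift with Few Features

### 3.1 Theoretical Results

**Theorem 1.** Fix $2\le M\le m$, $d\ge2$ and $\gamma\ge0$. Let $R\to\infty$, and choose any global minimizer for each $R$.

- **(a)** Under IT(H) with $\gamma<1/2$, and in particular without tempering,
$$\max_{k,k'\in B}\|\boldsymbol w_k-\boldsymbol w_{k'}\|/\|\boldsymbol W\|_F\to0 .$$
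If $m\ge3$, then $\mu_B\to0$ both under IT(H) with $\gamma<1/2$ and under IT(W) with $\gamma<1/6$.

- **(b)** If $\gamma=1/2$, then $\mu_A$ and $\mu_B$ stay bounded away from zero under both IT(H) and IT(W). If $\gamma\ne1/2$ and $M\ge3$, then $\min(\mu_A,\mu_B)\to0$ under IT(H) for every $d$, and under IT(W) for $d=2$.

- **(c)** Consider IT(W) with $\gamma>1/6$, and put
$$
d_*(\gamma)=\begin{cases}m+\lfloor M/2\rfloor,&1/6<\gamma\le1/2,\\ m,&\gamma>1/2.\end{cases}
$$
If $d\ge d_*(\gamma)$, then $\mu_B\to1$, and for $\gamma\le1/2$ we have $1-\mu_B=O(R^{1/6-\gamma})$. If $d<d_*(\gamma)$, then the minority means do not tend to a simplex ETF along any subsequence.

Taking $M=m=K/2$ and $\gamma=1/2$ gives the exact range of validity of [2, Theorem 3(c)].

**Corollary 1.** Let $K\ge4$ be even, let half of the classes be minorities, and put $\lambda_k=\sqrt{n_k}$ on the classifier. The minority means have asymptotically equal norms and pairwise cosines tending to $-1/(K/2-1)$ if and only if $d\ge\lfloor3K/4\rfloor$.

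**Discussion.** For $K=100$, the closed forms of [3] require $99$ features. Corollary 1 shows that $75$ features produce the minority simplex and that $74$ do not. With any exponent above $1/2$, the number becomes $50$. Part (b) shows that stronger tempering has a price: in the plane, it destroys the margin between the majority classes.

### 3.2 How Does the Temperature Allocate Dimensions?

We describe the mechanism here and give the proofs in Appendices A–E. After rescaling, the objective of IT(W) is $E_B+R^{1/2-\gamma}E_A$, where $E_A$ and $E_B$ are the costs of the two groups. In the limit, each majority classifier must have a nonpositive inner product with each minority feature. The vectors of a simplex ETF sum to zero, so a minority simplex excludes the majority from its $m-1$ dimensions. At the optimal scale, it also confines the majority to a half-space of the remaining $D=d-m+1$ dimensions.

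The majority attains its least cost $M$ by using pairwise non-acute unit vectors. A closed half-space of $\mathbb R^D$ holds $2D-1$ such vectors, which suggests the threshold $m+\lfloor M/2\rfloor$. When $\gamma>1/2$, the majority cost has vanishing weight, and a thin cone around one extra direction is enough.

The delicate case is $\gamma=1/2$, where the two groups have equal weight. Below the threshold, the optimum might keep the minority simplex and crowd the majority. The following inequality bounds the cost of doing so.

**Theorem 2.** Let $v_i,x_i\in\mathbb R^D$, $i\in[M]$, satisfy $\langle v_i,x_i\rangle\ge1$ and $\langle v_i-v_j,x_i\rangle\ge1$ for $j\ne i$. Suppose that some unit vector $\nu$ has $\langle v_i,\nu\rangle\ge0$ for all $i$. If $\ell:=M+1-2D\ge1$, then

$$
\frac12\sum_{i=1}^M\big(\|v_i\|^2+\|x_i\|^2\big)>M+0.6\sqrt{\ell/M}.
$$

In Appendix D we construct a deformed minority simplex that makes room for the majority at an extra cost below $0.6\sqrt{\ell/m}$. Since $M\le m$, deforming the simplex is always cheaper.

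## 4 Discussion and Future Works

The minority simplex survives well below the dimension $K-1$, and the temperature exponent determines how far. Several questions remain open. Part (c) does not cover the boundary exponent $\gamma=1/6$ or the case $M>m$. For IT(W) with $1/6\le\gamma<1/2$, we have not determined all dimensions in which $\mu_B\to0$. Finally, our results describe margins within each group at global optima. They do not address which optimum gradient descent finds or how it generalizes.

---

## A The Rescaled Problem

Matrix norms are Frobenius norms. Constants $c,C>0$ do not depend on $R$. In arguments by contradiction, we pass to subsequences along which bounded quantities converge, and we mark their limits by $*$. For $y\ne0$ we write $\hat y=y/\|y\|$.

**Proof of Lemma 1.** Let $\rho$ be the minimum in the definition of $\mu_G$, and let $\bar{\boldsymbol w}$ be the mean classifier of $G$. Then

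$$
(|G|-1)\rho\le\frac1{|G|}\sum_{j,k\in G}\langle \boldsymbol w_k-\boldsymbol w_j,\bar{\boldsymbol h}_k\rangle=\sum_{k\in G}\langle \boldsymbol w_k-\bar{\boldsymbol w},\bar{\boldsymbol h}_k\rangle\le\|\boldsymbol W_G\|\|\bar{\boldsymbol H}_G\|.
$$

Equality means that $\bar{\boldsymbol w}=0$, the two matrices are positively proportional, and all margins equal $\rho$. In that case $\boldsymbol W_G\bar{\boldsymbol H}_G^\top=\rho(I-J/|G|)$. The converse is immediate. ∎

### A.1 Reduction

For fixed $\boldsymbol W$, all features of a class solve the same strictly convex problem, so they coincide at a minimizer. Absorb $\lambda_k$ into the classifiers for IT(W) and into the features for IT(H). Then multiply all classifiers by a constant and divide all features by it, so that minority classifiers and features have equal weight in the objective. Relative to this weight, the squared norms of the majority classifiers and features have weights

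$$
(a,b)=(R^{-2\gamma},R)\ \text{ for IT(W)},\qquad (a,b)=(1,R^{1-2\gamma})\ \text{ for IT(H)}.
$$

Note that $a\le1$. Define

$$
\sigma=(b/a)^{1/4},\qquad\omega=\sqrt{ab}=a\sigma^2,\qquad\kappa=\omega/\sigma=a\sigma .
$$

For IT(W), these are $\sigma=R^{(1+2\gamma)/4}$, $\omega=R^{1/2-\gamma}$ and $\kappa=R^{(1-6\gamma)/4}$.

Write the minority classifiers and features as $u_k,h_k$, and the majority ones as $\sigma v_i,\ x_i/\sigma$. Let $U,H,V,X$ be the matrices with rows $u_k,h_k,v_i,x_i$. The problem becomes

$$
\mathrm{OPT}=\min\ E_B+\omega E_A,\qquad E_B=\tfrac12(\|U\|^2+\|H\|^2),\quad E_A=\tfrac12(\|V\|^2+\|X\|^2),
$$

subject to the following constraints, for distinct $k,k'\in B$ and distinct $i,j\in A$:

$$
\begin{aligned}
&\text{(BB)}\quad\langle u_k-u_{k'},h_k\rangle\ge1,&&\text{(BA)}\quad\langle u_k-\sigma v_i,h_k\rangle\ge1,\\
&\text{(AA)}\quad\langle v_i-v_j,x_i\rangle\ge1,&&\text{(AB)}\quad\langle v_i-u_k/\sigma,x_i\rangle\ge1.
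\end{aligned}
$$

The rescaling leaves $\mu_A$ and $\mu_B$ unchanged. Hence

$$
\mu_A\ge(M-1)/E_A,\qquad\mu_B\ge(m-1)/E_B,\qquad E_B\ge m-1. \tag{1}
$$

Translating all $u_k$ and $\sigma v_i$ by one vector preserves the constraints. Put

$$g=\sum_ku_k+\kappa\sum_iv_i.$$

The best translation is $-g/(m+aM)$, and it lowers the objective by

$$
\frac{\|g\|^2}{2(m+aM)}\ge\frac{\|g\|^2}{2K}. \tag{2}
$$

Thus $g=0$ at a minimizer. Finally, let $\bar u$ be the mean of the $u_k$. Averaging (AB) over $k$ and using $E_A\ge\sum_i\langle v_i,x_i\rangle$ gives

$$
\omega(E_A-M)\ge\kappa\Big\langle\bar u,\sum_ix_i\Big\rangle. \tag{3}
$$

### A.2 Building feasible points

Call $(V,X)$ *anchored* if it satisfies (AA) and $\langle v_i,x_i\rangle\ge1$ for all $i$. Each class of an anchored pair contributes at least $1$ to $E_A$. Its classifiers are nonzero, and no two lie on the same ray, because $v_j=tv_i$ with $t\ge1$ would give $\langle v_i-v_j,x_i\rangle\le0$.

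Call $(U,H,V,X)$ *compatible* if the following hold:

- $(U,H)$ satisfies (BB), and $(V,X)$ is anchored;
- $\langle v_i,h_k\rangle\le0$ for all $i,k$;
- some vector $p$ has $\langle p,h_k\rangle\le-1$ for all $k$.

**Lemma 2.** Consider a compatible configuration whose rows have norm at most $L$, where $L\ge1$. If $(1+\|p\|)/\sigma$ is small enough in terms of $L$, then changing $V$ and $X$ by $O_L((1+\|p\|)/\sigma)$ makes it feasible. In particular,

$$
\mathrm{OPT}\le E_B+\omega E_A+C_L\,\kappa\,(1+\|p\|).
$$

*Proof.* Add $(1+L^2)p/\sigma$ to every $v_i$. This preserves (AA) and (BB). The left side of (BA) becomes at least $-L^2+(1+L^2)=1$. The left side of (AB) is at least $1-\varepsilon$, where $\varepsilon=L((1+L^2)\|p\|+L)/\sigma$. When $\varepsilon\le1/2$, dividing $X$ by $1-\varepsilon$ completes the construction. ∎

**Lemma 3.** Any $(U,H)$ satisfying (BB), with all $h_k$ in an open half-space through the origin, extends to a compatible configuration. So does any anchored $(V,X)$ with all $v_i$ in such a half-space.

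*Proof.* Let $\nu$ be the inward unit normal of the half-space. As classifiers of the missing group, take distinct unit vectors sufficiently close to $-\nu$, which is possible since $d\ge2$. As their features, take the same vectors times a large constant. For $p$, take a large multiple of $-\nu$ in the first case and of $\nu$ in the second. ∎

Distinct unit vectors on a short arc, paired with large multiples of themselves, satisfy the hypothesis of Lemma 3. So compatible configurations exist for every $d\ge2$, and

$$
\mathrm{OPT}=O(1+\omega)\quad\text{whenever }\sigma\to\infty. \tag{4}
$$

**Lemma 4.** Under IT(W) with $\gamma>0$, minimizers satisfy $\limsup\langle\hat v_i,\hat h_k\rangle\le0$ for all $i\in A$ and $k\in B$.

*Proof.* By (AB) and (4),

$$
\frac{\|u_k\|}{\|\sigma v_i-u_k\|}\le\frac{\|u_k\|\|x_i\|}{\sigma}\le\frac{C(1+\omega)}{\sigma\sqrt\omega}=C(b^{-1/2}+a^{1/2})\to0 .
$$

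Therefore $v_i\ne0$ eventually, and (BA) gives $\langle\hat v_i,\hat h_k\rangle\le\|u_k\|/\|\sigma v_i\|\to0$. ∎

## B Weak Tempering Leads to Minority Collapse

This section proves Theorem 1(a). The argument does not use $M\le m$. In all cases of part (a) we have $\kappa\to\infty$, so $\sigma,\omega\to\infty$ as well. By (4), the matrices $V,X$ of a minimizer are bounded, and $\|U\|=O(\sqrt\omega)=O(\sigma)$. Let $\Delta=\max_{k,k'}\|u_k-u_{k'}\|$.

**Lemma 5.** Fix $c\in(0,1)$. No subsequence of minimizers has both of the following properties.

1. $\Delta\ge c\max(\kappa,\|U\|)$.
2. For each $k\in B$, some unit vector $z_k$ satisfies $|\langle z_k,\hat h_k\rangle|\le1-c$ and $\langle z_k,u_k-\sigma v_i\rangle\ge-\Delta/c$ for all $i\in A$.

*Proof.* Suppose both hold. Consider moving all minority classifiers to one of them, $u_k$, and then applying the best translation. Before translating, the new value of $g$ is $m(u_k-\bar u)$. By (2), the classifier cost changes by at most

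$$
\tfrac12\big(m\|u_k\|^2-\|U\|^2\big)-\frac{m^2}{2K}\|u_k-\bar u\|^2 .
$$

The average of this expression over $k$ is at most $-\Delta^2/(4K)$. Fix a $k$ for which the same bound holds. The corresponding translation has length at most $\Delta$.

We now separate the merged classifiers, working before the translation. Fix a small $\varepsilon\in(0,1)$. For $r\in[m]$, let $y_r$ be the unit vector along $\hat h_k+\frac{c\varepsilon r}{2m}z_k$, and put

$$u'_r=u_k+2\varepsilon\Delta\,y_r.$$

The vector defining $y_r$ has norm at least $1/2$. So (BA) and property 2 give $\langle y_r,u_k-\sigma v_i\rangle\ge-\varepsilon\Delta$. It follows that

$$
\langle y_r,u'_r-\sigma v_i\rangle\ge\varepsilon\Delta,\qquad
\langle y_r,u'_r-u'_s\rangle=2\varepsilon\Delta(1-\langle y_r,y_s\rangle)\ge c_\varepsilon\Delta\quad(s\ne r),
$$

where $c_\varepsilon>0$ is independent of $R$ by property 2. Thus the features $y_r/(\min(\varepsilon,c_\varepsilon)\Delta)$ satisfy (BA) and (BB). Their cost is $o(1)$, because $\Delta\to\infty$.

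The left side of (AB) is now at least $1-C\varepsilon\Delta/\sigma$. Since $\Delta=O(\sigma)$, for small $\varepsilon$ we can restore (AB) by rescaling $X$, at a cost of at most $C\varepsilon\kappa\Delta$. After the translation chosen above, using $u'_r$ in place of $u_k$ costs at most $C\varepsilon\Delta(\|U\|+\Delta)$. By property 1, the total change is at most

$$-\Delta^2/(4K)+C\varepsilon\Delta^2+o(1),$$

with $C$ independent of $\varepsilon$. This is negative for small $\varepsilon$ and large $R$, contradicting optimality. ∎

**Merging of the classifiers.** Under IT(H) we have $\kappa=\sigma$. Suppose that $\Delta\ge c\sigma$ along a subsequence. Then both properties of Lemma 5 hold with a smaller constant, taking any unit vector $z_k\perp\hat h_k$. Hence $\Delta=o(\sigma)$. On the other hand, (AA) and the boundedness of $X$ give $\|\sigma V\|\ge c'\sigma$. This proves the first claim of part (a).

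**Vanishing of the margin.** Let $m\ge3$, and suppose that $\mu_B\ge c$ along a subsequence. Then $\Delta\ge c'\|U\|$, and all margins of the limit of $(U/\|U\|,H/\|H\|)$ are positive. In particular, the limiting directions $\hat h_k^*$ are pairwise distinct. Since $m\ge3$, for each $k$ there is a $k'$ with $\hat h^*_{k'}\ne\pm\hat h^*_k$. By (BA),

$$
\langle\hat h_{k'},u_k-\sigma v_i\rangle\ge\langle\hat h_{k'},u_k-u_{k'}\rangle\ge-\Delta .
$$

So property 2 holds with $z_k=\hat h_{k'}$, and Lemma 5 forces $\|U\|=o(\kappa)$.

It follows from $g=0$ that $\sum_iv_i^*=0$. Since $U/\sigma\to0$, the pair $(V^*,X^*)$ is anchored and $\langle v_i^*,\hat h_k^*\rangle\le0$. For each $k$, these inner products sum to zero over $i$, so they all vanish. Hence $V^*$ is orthogonal to a two-dimensional subspace $\Pi$.

Project the $x_i^*$ onto $\Pi^\perp$. Replace a majority class of largest cost by $v=x=\nu$, where $\nu\in\Pi$ is a unit vector. Choose distinct unit minority classifiers in $\Pi$ close to $-\nu$, with large multiples of them as features. The result is a fixed compatible configuration whose majority classifiers have nonzero sum. Its majority cost $E'_A$ satisfies $E_A'<E_A^*$ if $E_A^*>M$, and $E'_A=M$ if $E_A^*=M$. Lemma 2 followed by (2) gives

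$$
\mathrm{OPT}\le\omega E'_A+O(\kappa)-c''\kappa^2 .
$$

If $E_A^*>M$, this contradicts $\mathrm{OPT}\ge\omega(E_A^*-o(1))$. If $E_A^*=M$, it contradicts (3), which gives $\mathrm{OPT}\ge\omega M-o(\kappa^2)$. This proves Theorem 1(a). ∎

## C Proof of the Half-Space Inequality

We prove Theorem 2. The pair $(V,X)$ is anchored, so no two $v_i$ lie on the same ray. This excludes $D=1$, and we assume $D\ge2$. Put

$$
c_i=\langle v_i,x_i\rangle-1\ge0,\qquad\delta_1=\sum_ic_i,\qquad\delta_2=\tfrac12\|V-X\|^2 .
$$

In this section $c$ denotes the vector $(c_i)$. The excess cost is $\delta:=E_A-M=\delta_1+\delta_2$. Suppose, for a contradiction, that $\delta\le0.6\sqrt{\ell/M}$.

### C.1 A cubic trace inequality

Write $\operatorname{sym}Y=(Y+Y^\top)/2$, and define

$$
Q=\operatorname{sym}(\mathbf 1c^\top),\qquad T=\operatorname{sym}(VX^\top)-Q .
$$

The constraints say that $\langle v_j,x_i\rangle\le c_i$ for $j\ne i$. So $S=I-T$ has zero diagonal and nonnegative entries. Let $t_1\ge\dots\ge t_M$ be the eigenvalues of $T$, and let $f(t)=3t^2-t^3$. Then

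$$
\sum_if(t_i)=\operatorname{tr}(2I-3S+S^3)\ge2M. \tag{5}
$$

Set $s=\sqrt M\|c\|$ and $N=(s+\delta)/2$. The only possibly nonzero eigenvalues of $Q$ are $(\delta_1\pm s)/2$, and $s\ge\delta_1$. Also,

$$
T=\tfrac14(V+X)(V+X)^\top-\tfrac14(V-X)(V-X)^\top-Q .
$$

The first term has rank at most $D$. Weyl's inequalities therefore give

$$
t_{D+1}\le s/2,\qquad t_i\le0\quad(i\ge D+2).
$$

The same decomposition writes $T$ as a positive semidefinite matrix minus a positive semidefinite matrix of trace $\delta_2/2+(\delta_1+s)/2=N$. So the absolute values of the negative eigenvalues sum to at most $N$, and these eigenvalues contribute at most $3N^2+N^3$ to (5). Since $f\le4$ on $[0,\infty)$ and $2M-4(D-1)=2\ell+2$, we obtain

$$
2\ell+2\le f(t_D^+)+f(t_{D+1}^+)+3N^2+N^3, \tag{6}
$$

where $t^+=\max(t,0)$.

### C.2 The case $\ell\ge2$

If $\ell=2$, then $M\ge5$. Hence $s\le\sqrt M\delta<0.85$ and $\delta<0.38$, so $N<0.62$. Now (6) gives

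$$
6\le4+3(0.425)^2+3(0.62)^2+(0.62)^3<5.94,
$$

which is false.

If $\ell\ge3$, delete the $\ell-2$ classes with the largest $c_i$. The remaining configuration has $2D+1$ classes and excess cost at most $\delta\le0.6$. Let $\alpha$ be the sum of the deleted $c_i$. Each remaining entry is at most $\alpha/(\ell-2)$, so the remaining vector $c'$ satisfies

$$
M\|c'\|^2\le\frac{M\alpha(\delta_1-\alpha)}{\ell-2}\le\frac{M\delta^2}{4(\ell-2)}\le\frac{0.09\,\ell}{\ell-2}\le0.27 .
$$

For this configuration $s<0.52$ and $N<0.56$. Applying (6) to it gives the same contradiction.

### C.3 The case $\ell=1$

Here we use the half-space again. We have $M=2D\ge4$, $\delta\le0.3$, $s\le0.6$ and $N\le0.45$. Thus $t_{D+1}\le0.3$ and $3N^2+N^3<0.7$, and (6) implies

$$
f(t_D^+)+f(t_{D+1}^+)>3.3. \tag{7}
$$

Suppose first that $V\nu=0$. Then $\ker V^\top$ has codimension at most $D-1$. On this kernel the quadratic form of $T$ equals that of $-Q$, so $t_D\le s/2\le0.3$. This contradicts (7).

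Otherwise, let $z=V\nu/\|V\nu\|$. Its entries are nonnegative, so

$$z^\top Tz=1-z^\top Sz\le1.$$

Let $F$ be the compression of $T$ to the orthogonal sum $\ker V^\top\oplus\mathbb Rz$, which has codimension at most $D-1$. Write $F=(z^\top Tz)zz^\top+F_0$, so that $z^\top F_0z=0$ and $F\preceq zz^\top+F_0$. By Cauchy interlacing,

$$
(t_D^+)^2+(t_{D+1}^+)^2\le\|zz^\top+F_0\|^2=1+\|F_0\|^2. \tag{8}
$$

It remains to bound $F_0$. Let $P_0$ be the orthogonal projection onto $\ker V^\top$, and put $\theta=\|V^\top z\|$ and $y=\sqrt{\delta_2}$. Since $P_0V=0$, the compression of $VX^\top$ is a multiple of $zz^\top$ plus $zr^\top$, where

$$
r=P_0(X-V)V^\top z,\qquad r\perp z,\qquad\|r\|\le\sqrt2\,y\,\theta .
$$

Therefore $\|F_0\|\le\|\operatorname{sym}(zr^\top)\|+\|Q\|\le\theta y+\|Q\|$.

Since $M\ge4$ and $\sqrt M\delta\le0.6$, we have $\sqrt M\delta_1\le0.6-2y^2$. Consequently,

$$
\|Q\|=\sqrt{(M\|c\|^2+\delta_1^2)/2}\le\sqrt{(M+1)/2}\;\delta_1\le0.8\,(0.6-2y^2).
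$$

Moreover,

$$
\begin{aligned}
\theta^2&=z^\top Tz+\langle\mathbf 1,z\rangle\langle c,z\rangle+z^\top V(V-X)^\top z\\
&\le1.6-2y^2+\sqrt2\,\theta y\ \le\ 1.6+\theta^2/4 .
\end{aligned}
$$

Hence $\theta^2<2.14$, and

$$
\|F_0\|\le0.48+\theta y-1.6y^2\le0.48+\theta^2/6.4<0.82 .
$$

For $t\ge0$ we have $f(t)\le3t^2$. We also have $f(t)\le(1+3t^2)/2$, because the difference is $(t-1)^2(t+\frac12)$. Apply the first bound to $t_{D+1}^+$ and the second to $t_D^+$. With (8), this gives

$$
f(t_D^+)+f(t_{D+1}^+)\le\tfrac12+\tfrac32(1+0.82^2)+\tfrac32(0.3)^2<3.15,
$$

contradicting (7). ∎

## D The Dimension Threshold for Tempering on $W$

This section proves Theorem 1(c). Throughout it, $\sigma\to\infty$ and $\kappa\to0$.

### D.1 A family of compatible configurations

Suppose that $d\ge m$, and fix $\tau\in(0,1]$. In the first $m$ coordinates, set

$$
U=I-J/m,\qquad H=I-J/m+\tau J/m. \tag{9}
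$$

All constraints (BB) hold with equality, and $E_B=m-1+\tau^2/2$. The vector $p=-\mathbf 1/\tau\in\mathbb R^m$ satisfies $\langle p,h_k\rangle=-1$.

Now write $M=2r+q$, where $0\le r\le d-m$ and $0\le q\le m$. Assign to $2r$ majority classes the vectors $v=x=\pm e_{m+1},\dots,\pm e_{m+r}$. Give the other $q$ classes the classifiers

$$v_i=-tH^{-1}e_i\in\mathbb R^m,\qquad i\in[q],$$

with $t>0$. Let their features be the dual basis in the span of these classifiers. Every $\langle v_i,h_k\rangle$ is $0$ or $-t$. Also $\langle v_i,x_i\rangle=1$ and $\langle v_j,x_i\rangle\le0$ for $j\ne i$. So the configuration is compatible.

Put $\eta=(\tau^{-2}-1)/m$, so that $H^{-2}=I+\eta J$. The $q$ classifiers have Gram matrix $t^2\Gamma$, where $\Gamma=I_q+\eta J_q$. Their features have Gram matrix $t^{-2}\Gamma^{-1}$. For the best $t$, the cost of these classes is

$$
\sqrt{\operatorname{tr}\Gamma\,\operatorname{tr}\Gamma^{-1}}=q\sqrt{1+\frac{(q-1)\eta^2}{1+q\eta}} .
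$$

Therefore

$$
E_A\le M+\xi,\qquad\xi:=\frac{q(q-1)\eta^2}{2(1+q\eta)}. \tag{10}
$$

### D.2 Sufficiency

Let $\gamma>1/2$ and $d\ge m$. For fixed $\tau$, extend (9) to a compatible configuration by Lemma 3. Since $\omega,\kappa\to0$, Lemma 2 gives $\limsup\mathrm{OPT}\le m-1+\tau^2/2$. Letting $\tau\to0$ and using (1), we obtain $\mu_B\to1$.

Now let $1/6<\gamma\le1/2$, so that $\omega\ge1$. By (4), $V$ and $X$ are bounded at minimizers. The identity $g=0$ gives $\bar u=O(\kappa)$, and (3) yields

$$
\omega(E_A-M)\ge-C\kappa^2. \tag{11}
$$

This holds for every $d\ge2$.

If $d\ge m+\lfloor M/2\rfloor$, use the construction of D.1 with $r=\lfloor M/2\rfloor$ and $q\in\{0,1\}$. Then $\xi=0$, and all rows have norm at most $1$. Take $\tau=\kappa^{1/3}$. Lemma 2 applies, because $1/(\tau\sigma)=\kappa^{2/3}/\omega\to0$. It gives

$$
\mathrm{OPT}\le m-1+\omega M+O(\kappa^{2/3}).
$$

By (11), minimizers satisfy $E_B\le m-1+O(\kappa^{2/3})$. By (1), $1-\mu_B=O(\kappa^{2/3})=O(R^{1/6-\gamma})$.

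### D.3 Necessity

Suppose that the minority means tend to a simplex ETF along a subsequence. Their limiting directions sum to zero and span a subspace $\mathcal U$ of dimension $m-1$. By Lemma 4, each unit vector $\hat v_i^*$ has a nonpositive inner product with all of them, so it is orthogonal to $\mathcal U$. Hence $d\ge m$. This settles the case $\gamma>1/2$.

Let $1/6<\gamma\le1/2$, and suppose that $m\le d<m+\lfloor M/2\rfloor$. Put

$$D=d-m+1\ge1,\qquad \ell=M+1-2D\ge1.$$

**Step 1: bounds on the two costs.** Use D.1 with $r=D-1$ and $q=\ell+1$. This is allowed, since $q\le M\le m$. For each fixed $\tau$, Lemma 2 and (10) show that minimizers satisfy

$$
E_B+\omega(E_A-M)\le m-1+\tau^2/2+\omega\xi+o(1). \tag{12}
$$

First take $\tau=1$, for which $\xi=0$. Then (11) and (12) give

$$
\limsup E_B\le m-\tfrac12 . \tag{13}
$$

Next put $\rho=\sqrt{\ell/m}$, and choose $\tau$ so that $\eta=1/\sqrt{\ell m}$. Then $\tau^2=\rho/(1+\rho)$, $\ell\eta=\rho$ and $q\eta\le2\rho$. Therefore

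$$
\frac{\tau^2}2+\xi\le\frac{\rho}{2(1+\rho)}+\frac{\rho^2}{1+2\rho}
=\rho\left(\frac12+\frac{\rho}{2(1+\rho)(1+2\rho)}\right)<0.6\rho,
$$

where the last step uses $(1+\rho)(1+2\rho)>5\rho$. Since $E_B\ge m-1$ and $\omega\ge1$, (12) gives

$$
\limsup E_A<M+0.6\sqrt{\ell/m}\le M+0.6\sqrt{\ell/M}. \tag{14}
$$

**Step 2: the majority lies in a half-space of $\mathcal U^\perp$.** All four matrices are now bounded, so we may assume that they converge. By (BB), $H^*\ne0$, so $H^*$ is a simplex ETF spanning $\mathcal U$. By (AA) and (AB), the pair $(V^*,X^*)$ is anchored. We have already seen that $v_i^*\perp\mathcal U$.

Any $m-1$ of the $h_k^*$ form a basis of $\mathcal U$, and $\sum_kh_k^*=0$. Hence there are coefficients $\theta_k\to1$ such that

$$\zeta:=\sum_k\theta_kh_k\in\mathcal U^\perp$$

for large $R$. To find them, fix one coefficient at $1$ and solve for the others after projecting onto $\mathcal U$. Summing (BA) with these positive coefficients gives, for every $i\in A$,

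$$
\sigma\langle v_i,\zeta\rangle\le\sum_k\theta_k\big(\langle u_k,h_k\rangle-1\big)\le E_B-m+o(1).
$$

By (13), the right side is eventually negative. So $\zeta\ne0$, and a limit $\nu$ of $-\hat\zeta$ is a unit vector in $\mathcal U^\perp$ with $\langle v_i^*,\nu\rangle\ge0$ for all $i$.

**Step 3: contradiction.** Project the $x_i^*$ onto $\mathcal U^\perp\cong\mathbb R^D$. The pair remains anchored, and its cost does not increase. Theorem 2 gives $E_A^*>M+0.6\sqrt{\ell/M}$, contradicting (14). This proves Theorem 1(c). Corollary 1 follows, because $K/2+\lfloor K/4\rfloor=\lfloor3K/4\rfloor$ for even $K$. ∎

## E The Square Root Is the Only Dimension-Free Exponent

This section proves Theorem 1(b).

**The case $\gamma=1/2$.** Here $\omega=1$. Under IT(H), the rescaled problem does not depend on $R$. Under IT(W), its value is bounded by (4). In both cases, (1) bounds $\mu_A$ and $\mu_B$ away from zero.

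From now on, $m\ge M\ge3$.

**IT(H) with $\gamma\ne1/2$.** If $\gamma<1/2$, part (a) gives $\mu_B\to0$. If $\gamma>1/2$, exchange the roles of the two groups. The weights become $(a,b)=(1,R^{2\gamma-1})$, and Appendix B gives $\mu_A\to0$.

**IT(W) with $d=2$ and $\gamma>1/2$.** Suppose that $\mu_A\ge c$ along a subsequence. Each row of the limit of $V/\|V\|$ is then strictly separated from the other rows by a linear functional. There are at least three rows, so they span $\mathbb R^2$. Let $p$ be their sum.

By (4), $U$ and $H$ are bounded, and by (BB) each $h_k^*$ is nonzero. Lemma 4 therefore gives $\langle p,h_k^*\rangle<0$ for all $k$. Choose $k$ maximizing $\langle u_k^*,p\rangle$, and replace $h_k^*$ by $h_k^*+tp$ for a small $t>0$. This preserves (BB), keeps the features in an open half-plane, and lowers the minority cost to some $E_B'<E_B^*$. Since $\omega,\kappa\to0$, Lemmas 2 and 3 give $\limsup\mathrm{OPT}\le E_B'$. This contradicts $\mathrm{OPT}\ge E_B\to E_B^*$.

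**IT(W) with $d=2$ and $\gamma<1/2$.** By part (a), we may assume that $\gamma>0$. Suppose that $\mu_B\ge c$ along a subsequence. By (4), $V$ and $X$ are bounded and $\|U\|/\sigma=O(\sqrt a)\to0$. So $(V^*,X^*)$ is anchored.

As in Appendix B, the directions $\hat h_k^*$ span $\mathbb R^2$. By Lemma 4, the vector $\nu=-\sum_k\hat h_k^*$ satisfies $\langle v_i^*,\nu\rangle>0$ for all $i$. Lemmas 2 and 3 apply to every nearby anchored pair. Since $\omega\to\infty$ and $\kappa/\omega\to0$, the pair $(V^*,X^*)$ is a local minimizer of $E_A$ among anchored pairs. We drop the stars.

The direction $(0,X)$ strictly increases every constraint, so the Mangasarian–Fromovitz condition holds and KKT multipliers exist. Let $\alpha_{ij}\ge0$ be the multipliers of (AA), and let $\alpha_{i0}\ge0$ be that of $\langle v_i,x_i\rangle\ge1$. With $\alpha_i=\alpha_{i0}+\sum_{j\ne i}\alpha_{ij}$, stationarity reads

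$$
\alpha_iv_i=x_i+\sum_{j\ne i}\alpha_{ij}v_j,\qquad
\alpha_ix_i=v_i+\sum_{j\ne i}\alpha_{ji}x_j, \tag{15}
$$

where all sums run over $A$. Let $I=\{i:\langle x_i,\nu\rangle\le0\}$. Summing the second identity over $I$ gives

$$
\sum_{i\in I}\langle v_i,\nu\rangle\le\sum_{j\in I}\Big(\alpha_j-\sum_{i\in I\setminus\{j\}}\alpha_{ji}\Big)\langle x_j,\nu\rangle\le0 .
$$

So $I$ is empty, and all $v_i$ and $x_i$ lie in one open half-plane.

Join $i,j\in A$ when $\alpha_{ij}+\alpha_{ji}>0$. In a connected component, take an extreme ray of the cone generated by its vectors $v_i,x_i$. If the left side of an identity in (15) lies on this ray, then so does every term on its right side with a positive coefficient. Hence all vectors of the component lie on the ray. An anchored pair has no two classifiers on one ray, so every component is a single class.

Now (15) gives $\alpha_{i0}=\alpha_i=1$ and $v_i=x_i$. Complementary slackness gives $\|v_i\|=1$, and (AA) gives $\langle v_i,v_j\rangle\le0$ for $i\ne j$. An open half-plane contains at most two such vectors, contradicting $M\ge3$. ∎
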